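\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\ideal}{\mathcal{L}_{ideal}}
\newcommand{\naive}{\widehat{\mathcal{L}}}
\newcommand{\Omcar}{O_{MCAR}}
\newcommand{\Omnar}{O_{MNAR}}

\title{An Elementary Proof of the Propensity-Independent Bound\\ in Offline Recommender Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the propensity-independent generalization bound of Saito and Nomura for ratings that are \emph{missing not at random} (MNAR). Its proof uses three uniform deviation bounds, and the shortest related route we know uses one. We show that the theorem needs none. A one-line comparison of the two samples and a Chernoff estimate for a single sum prove it with both complexity terms removed. We also prove the stronger form that holds for all predictors at once. For that form, one induction over the sample replaces the separate symmetrization, contraction and bounded-differences theorems. Two conditions used tacitly in the original proof are made explicit, and examples show that the theorem is false if either is dropped.
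\end{abstract}

\section{Introduction}

A recommender is trained on the ratings that users chose to give, but it is judged on all user--item pairs. Inverse propensity weighting corrects this mismatch when the observation probabilities are known~\cite{schnabel}. Saito and Nomura~\cite{sn} avoid these probabilities. They bound the loss over all pairs by the loss on the MNAR data, a divergence between those data and an unlabeled \emph{missing-completely-at-random} (MCAR) sample, two Rademacher complexities, and a confidence term.

\paragraph{Problem: The Cost of Uniform Deviation Bounds.}
The original proof passes from the samples to the unknown missing mechanisms and back, and this takes three uniform deviation bounds. Work on domain adaptation shows how to manage with one~\cite{demathelin}. That remaining bound still rests on three theorems: McDiarmid's inequality, symmetrization and the contraction lemma. We ask how much of this is needed.

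\paragraph{Contributions.}
The theorem of~\cite{sn} is stated for a fixed predictor. We prove it in a few lines, with no complexity terms and no empirical process theory (Theorem~\ref{thm:fixed}). A learned predictor calls for a bound that is uniform over the hypothesis class, and the original argument is also capable of giving one. So that no strength is lost, we prove this form too (Theorem~\ref{thm:uniform}), using one short lemma about a single draw and one induction. Both results have smaller constants than the original, and neither assumes anything about how the MNAR data arose.

\section{Preliminaries}

Let $\D=[m]\times[n]$ be the set of user--item pairs and put $N=mn$. We view matrices as functions on $\D$. The true ratings form a fixed matrix $R$, and $\mH$ is a nonempty class of real prediction matrices. The loss $\ell$ takes values in $[0,\Delta]$ and is $L$-Lipschitz in each argument, where $\Delta,L>0$. For $h\in\mH$ and an observation matrix $O$, whose entry $O_x$ counts the observations of the pair $x$, write
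\[
f_h(x)=\ell(R(x),h(x)),\qquad
\ideal(h)=\frac1N\sum_{x\in\D}f_h(x),\qquad
\naive(h;O)=\frac1M\sum_{x\in\D}O_xf_h(x).
\]
The last two quantities are the \emph{ideal loss} and the \emph{naive loss}.

The sample size $M$ has three possible readings in~\cite{sn}, and we cover each of them. The matrix $\Omcar$ records one of the following samples.
\begin{itemize}
\item[(I)] $M$ independent uniform pairs. This is the model used in the original proof.
\item[(B)] Each pair independently with probability $M/N$, so that $M$ is the expected count.
\item[(C)] A uniform $M$-element subset of $\D$. This is Bernoulli sampling conditioned on its realized count $M$.
\end{itemize}

\begin{definition}[Empirical propensity matrix divergence (PMD)~\cite{sn}]
For $h\in\mH$, let
\[
\psi_h=\sup_{h'\in\mH}\ \frac1M\sum_{x\in\D}(\Omcar-\Omnar)_x\,\ell(h(x),h'(x)).
\]
\end{definition}

\begin{definition}[Rademacher complexity]
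Let $(x_j)$ list the MCAR sample and let $(\xi_j)$ be independent uniform signs. Then
\[
\Rad=\frac1M\,\E\sup_{h\in\mH}\sum_j\xi_jh(x_j).
\]
The same quantity for the MNAR sample is $\Rad'$.
\end{definition}

Both complexities are nonnegative, because the sum has mean zero for each fixed $h$.

Theorem~1 of~\cite{sn} asserts that, for each $h\in\mH$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:sn}
\ideal(h)\le\naive(h;\Omnar)+\psi_h+2L(3\Rad+2\Rad')+3\Delta\sqrt{\frac{\log(6/\delta)}{2M}}.
\end{equation}
The statement there does not specify which complexity gets the factor $3$. Our results imply both versions.

\paragraph{Standing Assumptions.}
We assume that \emph{$R\in\mH$ and $\ell$ is symmetric}. These conditions are not printed in the original theorem. Its proof uses both in Lemma~4 of~\cite{sn}, where the loss against $R$ is treated as one of the competitors in the supremum defining the PMD. Section~\ref{sec:discussion} shows that \eqref{eq:sn} is false if either condition is dropped.

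\subsection{Existing Methods}

\paragraph{Comparison of Mechanisms.}
Saito and Nomura first bound the ideal loss by the expected MNAR loss plus a population version of the PMD. They then estimate the former with one uniform deviation bound and the latter with two. The latter step also needs the complexity of a class indexed by pairs of hypotheses~\cite{mansour}. A union bound joins the three events.

\paragraph{Comparison of Samples.}
The closest result to ours is Proposition~1 of de Mathelin et al.~\cite{demathelin}, which is similar in form to the bounds of Cortes et al.~\cite{cortes}. It concerns a localized discrepancy and losses that obey the triangle inequality. It compares the two empirical distributions directly, so only the complexity of the target sample appears. We take this idea from those works. In the present setting it reduces \eqref{eq:sn} to one use of the textbook Rademacher bound~\cite[Theorem~3.3 and Lemma~5.7]{mohri}. Written out, that bound consists of a martingale induction with Hoeffding's lemma, a symmetrization with a ghost sample, and a second induction for contraction.

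\section{Proposed Framework}

This section states the two bounds and reduces them to statements about the MCAR sample alone.

\subsection{Theoretical Bounds}

Throughout, $\Omnar$ is arbitrary and may even depend on $\Omcar$. For $\delta\in(0,1)$, put
\[
\varepsilon_\delta=2\Delta\sqrt{\frac{\log(1/\delta)}{2M}}.
\]

\begin{theorem}[Fixed Predictor]\label{thm:fixed}
In each of the models {\rm(I)}, {\rm(B)} and {\rm(C)}, and for each $h\in\mH$, with probability at least $1-\delta$,
\[
\ideal(h)\le\naive(h;\Omnar)+\psi_h+\varepsilon_\delta .
\]
\end{theorem}

\begin{theorem}[All Predictors]\label{thm:uniform}
In models {\rm(I)} and {\rm(B)}, with probability at least $1-\delta$, every $h\in\mH$ satisfies
\[
\ideal(h)\le\naive(h;\Omnar)+\psi_h+2L\Rad+\varepsilon_\delta .
\]
In model {\rm(C)}, the same holds with $4L\Rad+\varepsilon_{\delta/2}$ as the last two terms.
\end{theorem}

Each theorem implies \eqref{eq:sn}. Indeed, (i) the complexities are nonnegative, (ii) the coefficient of $\Rad$ in either version of \eqref{eq:sn} is at least $4L$, and (iii) the last term of \eqref{eq:sn} exceeds $\varepsilon_{\delta/2}$, which exceeds $\varepsilon_\delta$.

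\subsection{Reduction to One Sample}

Taking $h'=R$ in the definition of $\psi_h$ gives, for every outcome and every $h\in\mH$,
\begin{equation}\label{eq:transfer}
\naive(h;\Omcar)\le\naive(h;\Omnar)+\psi_h .
\end{equation}
The left side involves ratings that we never observe, but it serves only as an intermediate quantity. The MNAR data and the standing assumptions play no further role. It remains to bound
\[
G(h)=\ideal(h)-\naive(h;\Omcar).
\]
For one $h$, this is a lower tail estimate for a sum of nonnegative terms. For all $h$ at once, we start from the signed sum that defines $\Rad$ and replace its terms, one at a time, by the terms of $G$. No replacement raises the conditional mean of the maximum, and each obeys the same lower tail estimate. The proofs are in Appendix~\ref{app:proofs}.

\section{Results and Discussion}\label{sec:discussion}

We address three questions. The examples are worked out in Appendix~\ref{app:examples}.

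\paragraph{\textit{RQ1. What has been removed from the proof?}}
Table~\ref{tab:tools} lists the tools that each argument calls on in model (I), the setting of the earlier proofs. In models (I) and (B), our proofs use only Markov's inequality and the bounds
\begin{equation}\label{eq:exp}
1+t\le e^t\quad(t\in\mathbb R),\qquad e^{-t}\le1-t+t^2/2\quad(t\ge0).
\end{equation}
Model (C), which the original proof does not treat, needs one classical fact for each theorem.

\begin{table}[ht]
\centering
\caption{Tools Invoked in Model (I)}\label{tab:tools}
\vspace{2mm}
\begin{tabular}{lcccc}
\toprule
& Original & Sample comparison & Theorem~\ref{thm:fixed} & Theorem~\ref{thm:uniform}\\
\midrule
Uniform deviation bounds & three & one & none & one, proved here\\
McDiarmid's inequality & yes & yes & no & no\\
Symmetrization theorem & yes & yes & no & no\\
Contraction lemma & yes & yes & no & no\\
Complexity of pairs & yes & no & no & no\\
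Union bound & yes & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\textit{RQ2. Can the standing assumptions be dropped?}}
No. In Example~1 the loss is symmetric but $R\notin\mH$. In Example~2 we have $R\in\mH$ but the loss is asymmetric. In both, \eqref{eq:sn} fails with probability one.

Since the assumptions enter only through \eqref{eq:transfer}, the statement is easy to adapt. For an asymmetric loss, define the PMD with $\ell(h'(x),h(x))$. If $R\notin\mH$ and both samples have $M$ entries, replacing $R$ by $h'\in\mH$ changes each naive loss by at most $L\|h'-R\|_\infty$. Then \eqref{eq:transfer} and both theorems hold with the extra term $2L\inf_{h'\in\mH}\|h'-R\|_\infty$, which resembles the approximation terms in~\cite{cortes,demathelin}.

\paragraph{\textit{RQ3. Is a complexity term ever needed?}}
Yes. Example~3 shows that the bound of Theorem~\ref{thm:fixed} can fail when $h$ is chosen after seeing the MCAR sample. The adversarial algorithm of~\cite{sn} trains on MCAR pairs, so Theorem~\ref{thm:uniform} is the form relevant to it.

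\section{Conclusion}

For a fixed predictor, the propensity-independent bound is a tail estimate for one sum, combined with the choice $h'=R$ in the divergence. For all predictors at once, the same estimate is applied along a single interpolation. Neither form requires a probabilistic model of the MNAR data. The restrictive hypothesis is that $\mH$ contains, or closely approximates, the true ratings.

\appendix

\section{Omitted Proofs}\label{app:proofs}

Put $\lambda=\varepsilon_\delta/\Delta^2$. For any random variable $W$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\E e^{\lambda W}\le e^{M\lambda^2\Delta^2/2}
\quad\Longrightarrow\quad
\Pr(W>M\varepsilon_\delta)\le e^{-M\varepsilon_\delta^2/(2\Delta^2)}=\delta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Let $S=M\naive(h;\Omcar)$ and $a_x=e^{-\lambda f_h(x)}$, and let $a$ be the average of the numbers $a_x$ over $\D$. In model (I), $\E e^{-\lambda S}=a^M$. In model (B), $\E e^{-\lambda S}=\prod_x\bigl(1+\frac MN(a_x-1)\bigr)$. In model (C), $\E e^{-\lambda S}\le a^M$ by Maclaurin's inequality.\footnote{For $N$ positive numbers with average $a$, the average of the products over all $M$-element index sets is at most $a^M$~\cite[Theorem~52]{hlp}.} In every case, \eqref{eq:exp} gives
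\[
\E e^{-\lambda S}\le e^{M(a-1)}\le\exp\bigl(-\lambda M\ideal(h)+M\lambda^2\Delta^2/2\bigr).
\]
Apply \eqref{eq:markov} to $W=M\ideal(h)-S=MG(h)$. Then $G(h)\le\varepsilon_\delta$ with probability at least $1-\delta$, and adding \eqref{eq:transfer} proves the theorem.
\end{proof}

This completes the proof of \eqref{eq:sn}. The rest of this appendix concerns the uniform form.

\subsection{Exchanging One Draw}

Adjoin a blank symbol $*$ to $\D$, and set $h(*)=f_h(*)=0$ for every $h$. Then $|f_g(z)-f_h(z)|\le L|g(z)-h(z)|$ for all $g,h\in\mH$ and $z\in\D\cup\{*\}$.

\begin{lemma}\label{lem:exchange}
Let $\mH$ be finite and let $A:\mH\to\mathbb R$. Let $x$ be a random element of $\D\cup\{*\}$, let $\mu(h)=\E f_h(x)$, and let $\xi$ be a uniform sign independent of $x$. Then
\[
\E\max_h\{A(h)+\mu(h)-f_h(x)\}\le\E\max_h\{A(h)+2L\xi h(x)\}.
\]
\end{lemma}

\begin{proof}
Let $h_z$ attain the maximum on the left when $x=z$, and let $y$ be an independent copy of $x$. Exchanging $x$ and $y$ shows that $\E A(h_x)=\E A(h_y)$ and $\E\mu(h_x)=\E f_{h_x}(y)=\E f_{h_y}(x)$. So the left side equals
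\[
\E\Bigl[\frac{A(h_x)+A(h_y)}2+f_{h_y}(x)-f_{h_x}(x)\Bigr].
\]
Given $x$ and $y$, name these two hypotheses $h_+$ and $h_-$ so that $h_+(x)\ge h_-(x)$. By the Lipschitz property, the bracket is at most
\[
\frac{A(h_+)+2Lh_+(x)}2+\frac{A(h_-)-2Lh_-(x)}2\le\E_\xi\max_h\{A(h)+2L\xi h(x)\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

\begin{proof}[Proof in models {\rm(I)} and {\rm(B)}]
By \eqref{eq:transfer}, it suffices to show that
\begin{equation}\label{eq:goal}
\Pr\Bigl(\sup_hG(h)>2L\Rad+\varepsilon_\delta\Bigr)\le\delta .
\end{equation}
We may take $\mH$ finite. Indeed, the sample has finitely many outcomes, so we can keep one offending $h$ for each bad outcome, and shrinking $\mH$ does not increase $\Rad$.

List the sample as independent elements $x_1,\dots,x_J$ of $\D\cup\{*\}$. In (I), $J=M$ and there are no blanks. In (B), $J=N$, and $x_j$ is the $j$th pair if that pair is sampled and is blank otherwise. Put $q_j=\Pr(x_j\ne *)$ and $\mu_j(h)=\E f_h(x_j)$. In both models, $\sum_jq_j=M$ and $\sum_j\mu_j(h)=M\ideal(h)$. Define
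\[
V_k=\E\Bigl[\max_h\Bigl\{\sum_{j\le k}\bigl(\mu_j(h)-f_h(x_j)\bigr)+2L\sum_{j>k}\xi_jh(x_j)\Bigr\}\Bigm|x_1,\dots,x_k\Bigr].
\]
Then $V_0=2LM\Rad$ and $V_J=M\max_hG(h)$.

Condition on $x_1,\dots,x_{k-1}$, and let $A(h)$ be the sum of the terms with $j\ne k$ inside the braces. The function $A$ is independent of $(x_k,\xi_k)$. Hence $V_k=v(x_k)$, where
\[
v(z)=\E_A\max_h\{A(h)+\mu_k(h)-f_h(z)\}\qquad(z\in\D\cup\{*\}).
\]
Lemma~\ref{lem:exchange}, averaged over $A$, says that $\E v(x_k)\le V_{k-1}$. Since $0\le f_h\le\Delta$, the variable $Y=v(*)-v(x_k)$ lies in $[0,\Delta]$. It vanishes when $x_k$ is blank, so $\E Y^2\le q_k\Delta^2$. By \eqref{eq:exp},
\[
\E e^{\lambda v(x_k)}=e^{\lambda v(*)}\,\E e^{-\lambda Y}
\le\exp\bigl(\lambda v(*)-\lambda\E Y+\lambda^2\E Y^2/2\bigr)
\le\exp\bigl(\lambda V_{k-1}+q_k\lambda^2\Delta^2/2\bigr).
\]
Using this conditional bound for $k=J,\dots,1$ gives $\E e^{\lambda(V_J-V_0)}\le e^{M\lambda^2\Delta^2/2}$. Now \eqref{eq:markov} with $W=V_J-V_0$ is \eqref{eq:goal}.
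\end{proof}

\begin{proof}[Extension to model {\rm(C)}]
Order $\D$ uniformly at random as $\pi_1,\dots,\pi_N$, and let $K\sim\mathrm{Bin}(N,M/N)$ be independent of the order. The first $M$ pairs form a sample of type (C), and the first $K$ form one of type (B). We use the fact that an integer mean of a binomial distribution is also a median~\cite{kaas}, so $\Pr(K\le M)\ge1/2$.

Let $r(k)=\E\sup_h\sum_{j\le k}\xi_jh(\pi_j)$. Averaging over the last sign shows that $r$ is nondecreasing. Splitting the sum into blocks of at most $M$ terms therefore gives $r(k)\le\lceil k/M\rceil r(M)\le(1+k/M)r(M)$. So the complexities in the two models satisfy
\[
\Rad_{\rm B}=\E r(K)/M\le2r(M)/M=2\Rad_{\rm C}.
\]
Next, $Z_k=\sup_h\{\ideal(h)-\frac1M\sum_{j\le k}f_h(\pi_j)\}$ is nonincreasing in $k$. For $t=4L\Rad_{\rm C}+\varepsilon_{\delta/2}$, independence and \eqref{eq:goal} in model (B) yield
\[
\tfrac12\Pr(Z_M>t)\le\Pr(Z_M>t,\ K\le M)\le\Pr(Z_K>t)\le\delta/2 .
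\]
Since $Z_M=\sup_hG(h)$ in model (C), adding \eqref{eq:transfer} finishes the proof.
\end{proof}

\section{Example Details}\label{app:examples}

We use model (I) with $N$ even, $\delta=1/2$ and $L=\Delta=1$. Split $\D$ into halves $\D_0$ and $\D_1$, and draw the $M$ MNAR pairs uniformly from $\D_0$.

\paragraph{Example 1: True Ratings Outside the Class.}
Let $\ell(s,t)=\min(|s-t|,1)$, $R=\mathbf 1_{\D_1}$ and $\mH=\{0\}$. The ideal loss of $h=0$ is $1/2$. The naive MNAR loss, the PMD and both complexities vanish. The right side of \eqref{eq:sn} is thus $3\sqrt{\log(12)/(2M)}$, which is below $1/2$ for $M\ge45$.

\paragraph{Example 2: Asymmetric Loss.}
Let $\ell(s,t)=\min(\max(s-t,0),1)$, $R=\mathbf 1_{\D_1}$, $\mH=\{0,R\}$ and $h=0$. Again the ideal loss is $1/2$ and the naive MNAR loss is $0$. The PMD vanishes because $\ell(0,0)=\ell(0,1)=0$. Each complexity is at most $\frac1M\E|\sum_j\xi_jR(x_j)|\le M^{-1/2}$. The right side of \eqref{eq:sn} is therefore below $14/\sqrt M$, and the inequality fails for $M\ge784$.

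\paragraph{Example 3: A Predictor Chosen from the Sample.}
Let $N\ge8M$, $\ell(s,t)=\min(|s-t|,1)$ and $R=0$. Let $\mH$ consist of $R$ and all matrices that vanish on $\D_0$ and take values in $\{1/2,1\}$ on $\D_1$. Choose $h\in\mH$ equal to $1/2$ on the sampled pairs of $\D_1$ and to $1$ on the rest of $\D_1$. Then $\ideal(h)\ge1/2-M/(2N)\ge7/16$ and $\naive(h;\Omnar)=0$. The PMD is half the fraction of MCAR draws that land in $\D_1$, which tends to $1/4$ in probability as $M\to\infty$. So the inequality in Theorem~\ref{thm:fixed} fails for this $h$ with probability tending to one.

\section{Related Work}

\paragraph{\textit{Discrepancy Bounds:}}
The PMD and the bound \eqref{eq:sn} are due to Saito and Nomura~\cite{sn}. The PMD is a relative of the discrepancy of Mansour et al.~\cite{mansour}, with one hypothesis held fixed as in the disparity discrepancy of Zhang et al.~\cite{zhang}. Comparing the samples directly, as in \eqref{eq:transfer}, is the idea we take from~\cite{cortes,demathelin}, and we do not claim it as new.

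\paragraph{\textit{Uniform Deviation Bounds:}}
In model (I), the inequality \eqref{eq:goal} is itself classical~\cite{bartlett,mohri}, and is known with $\varepsilon_\delta/2$ in place of $\varepsilon_\delta$. Our argument recovers that constant if Hoeffding's lemma is applied to $Y$ instead of \eqref{eq:exp}. Our contribution here is the one-pass proof, whose parts have the following sources.

The potential $V_k$, with an observed past and a future of random signs, is modeled on the conditional Rademacher complexities that Rakhlin et al.~\cite{rakhlin} use in online learning. Lemma~\ref{lem:exchange} joins the exchange of two draws used in stability arguments~\cite{bousquet} with the two-point step in the usual proof of the contraction lemma~\cite[Lemma~5.7]{mohri}. The use of \eqref{eq:exp} for lower tails of nonnegative sums and for martingales follows Maurer~\cite{maurer}. The passage from (B) to (C) by monotonicity is a standard device for comparing random graph models~\cite{janson}.

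\end{document}
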